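# The Temperature Selected by Cross Validation in Regular and Singular Bayes Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayes learning the likelihood is often raised to a power $\beta$ chosen by cross validation. Experiments suggest that the selected power either vanishes or splits into an atom at infinity and a vanishing part. We prove this dichotomy for regular models under a nondegeneracy condition, for $k$-fold and leave-one-out cross validation and for WAIC. If the model is correct, then with probability tending to $1/2$ the selected power is exactly infinite, and otherwise it has order $n^{-1/2}$. We obtain its limit law and the effect of the selection on the generalization loss, the posterior mean and credible sets. For a wrong model, one deterministic function decides between the order $1/n$ and infinity. For correct singular analytic models and bounded powers, we identify the limit of the selection problem. In a normal mixture, the selected power has order $(\log n)^{-2}$ with limiting probability $1/2$.

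## 1 Introduction

Tempered posterior distributions, in which the likelihood is raised to an inverse temperature $\beta$, are common in statistics and machine learning. Values $\beta<1$ protect against a wrong model [4], while values $\beta>1$ improve Bayesian neural networks in experiments [15]. In practice $\beta$ is selected by a predictive criterion, so the procedure actually used depends on a random variable $\hat\beta$.

McLatchie, Fong, Frazier and Knoblauch [7] showed that prediction is insensitive to $\beta$ at first order. Ray, Avella Medina and Rush [8] reported that a cross-validated $\hat\beta$ appears either to vanish or to behave like a mixture of an atom at infinity and a vanishing part. They derived properties of the posterior in these regimes. For differential equation models tuned by the energy score, the order $1/n$ was obtained in [17] when a hot posterior improves the limiting score. Cross validation of the prior at fixed temperature was analysed in [14]. To our knowledge, it has remained open whether cross validation really produces the mixture, what its weights and rates are, and what the selection costs.

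In this paper we answer these questions for the logarithmic score. We call a problem *realizable* if the model contains the true distribution. We call it *regular* if the best parameter is unique and has a positive definite Hessian, and *singular* otherwise. Under the conditions of Section 3, we prove the following.

1. In a regular problem, realizable or not, $\hat\beta$ is either infinite or $O_p(n^{-1/2})$. Ordinary Bayes learning is asymptotically never selected.
2. In a regular unrealizable problem, $\hat\beta=O_p(1/n)$ if the Takeuchi trace exceeds the dimension. If the trace is smaller and every hot posterior predicts worse than the best parameter, then $P(\hat\beta=\infty)\to1$.
3. In a regular realizable problem, $P(\hat\beta=\infty)\to1/2$, and $1/(\sqrt n\hat\beta)$ converges to the positive part of a normal variable.
4. In a singular realizable problem, the vanishing phase can disappear or have a different rate, but the excess loss is still $O_p(1/n)$.

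In case 3, all fixed temperatures give the same criterion up to $o_p(1/n)$, so expansions at fixed $\beta$ cannot locate the minimizer. We expand in $t=1/(n\beta)$ instead, with an error that vanishes with $t$.

Section 2 gives the framework and Section 3 the theorems. Section 4 states four lemmas, which are proved in the Appendix. Section 5 proves the theorems. Sections 6 and 7 contain the discussion and the conclusion.

## 2 Background

### 2.1 Tempered Bayes learning

Let $W\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\varphi$ be a smooth positive prior density on $W$, and let $p(x|w)>0$ be a model. The samples $X,X_1,\dots,X_n$ are independent with density $q$. We write $E_X$ for the expectation over $X$ and $P_n$ for the sample average.

Let $w_0$ minimize $-E_X\log p(X|w)$, and put
$$f_x(w)=\log\frac{p(x|w_0)}{p(x|w)},\qquad L=E_Xf_X,\qquad L_n=P_nf_X .$$
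For a function $H$ on $W$ and $0<t\le\infty$, define
$$\langle F\rangle_{t,H}=\frac{\int Fe^{-H/t}\varphi\,dw}{\int e^{-H/t}\varphi\,dw},\qquad \Gamma(t,H,g)=-\log\langle e^{-g}\rangle_{t,H}.$$
For $t=0$, the bracket is evaluation at the minimizer of $H$. The posterior with inverse temperature $\beta$ corresponds to $t=1/(n\beta)$ and $H=L_n$. Thus $\beta=0$ gives the prior, and $\beta=\infty$ gives the maximum likelihood estimator $\hat w$.

We measure every loss from that of $p(\cdot|w_0)$, which does not depend on $\beta$. The generalization loss is
$$G_n(\beta)=E_X\,\Gamma\big(1/(n\beta),L_n,f_X\big).$$
The criterion $C_n$ is one of the following.

**Cross validation.** Divide the sample into $k$ folds $F_1,\dots,F_k$ of equal size, where $2\le k\le n$ may depend on $n$. Put $m=n-n/k$, and let $L_n^{(j)}$ be the average of $f_{X_i}$ over $i\notin F_j$. Then
$$C_n(\beta)=\frac1n\sum_{j=1}^k\sum_{i\in F_j}\Gamma\big(1/(m\beta),L_n^{(j)},f_{X_i}\big).$$
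The case $k=n$ is leave-one-out cross validation.

**WAIC** [11, 13]. Put $m=n$ and let $\mathrm{Var}$ be the posterior variance. Then
$$C_n(\beta)=P_n\Gamma\big(1/(n\beta),L_n,f_X\big)+\beta P_n\mathrm{Var}(f_X),$$
where the value at $\beta=\infty$ is the limit.

We assume $m/n\to\kappa$. For leave-one-out and WAIC, $\kappa=1$.

### 2.2 Notations

Let $\pi_t\propto e^{-L/t}\varphi$ be the population version of the posterior. Its predictive density and loss are
$$p_t(x)=\int p(x|w)\,\pi_t(dw),\qquad D(t)=E_X\Gamma(t,L,f_X),\qquad D(0)=0 .$$
In the realizable case, $D(t)$ is the Kullback–Leibler divergence from $q$ to $p_t$.

Put $S_x=\nabla p(x|\cdot)/p(x|\cdot)$ and $Q_x=\nabla^2p(x|\cdot)/p(x|\cdot)$. Define
$$I=E_X[S_XS_X^T](w_0),\quad J=\nabla^2L(w_0),\quad I_n=P_n[S_XS_X^T](\hat w),\quad J_n=\nabla^2L_n(\hat w),$$
$$\Delta=\tfrac12\{\mathrm{tr}(IJ^{-1})-d\},\qquad \Delta_n=\tfrac12\{\mathrm{tr}(I_nJ_n^{-1})-d\}.$$
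The traces are those of Takeuchi [9].

We write $|a|_J^2=a\cdot Ja$ and $a_+=\max(a,0)$. The norm of $C^r(W)$ is $\|\cdot\|_r$, and that of $L^2(q)$ is $\|\cdot\|$. A term $O_p$ or $o_p$ is *uniform* if the estimate holds for its supremum over the stated range.

### 2.3 Fixed temperature

For a regular problem and fixed $\beta$, Watanabe [12] showed that
$$E\,G_n(\beta)=\frac{\mathrm{tr}(IJ^{-1})}{2n}-\frac{\Delta}{n\beta}+o(n^{-1}),\qquad n\beta P_n\mathrm{Var}(f_X)=\mathrm{tr}(I_nJ_n^{-1})+O_p(n^{-1}).$$
Lemma 2 uses a version of the second relation that is uniform in $\beta$.

For singular models at fixed $\beta$, the resolved form of the likelihood is due to [11]. The comparison of leave-one-out with WAIC through cumulants is due to [13]. We use both techniques and extend them to $\beta\to0$.

## 3 Main Results

### 3.1 Regular case

**Assumption R.** The minimizer $w_0$ is unique and interior, and $J$ is positive definite. Each $f_x$ is smooth, and $\|f_X\|_r$ has finite moments of all orders for every $r$.

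With probability tending to one, $C_n$ is then continuous on $[0,\infty]$. Let $\hat\beta$ be any measurable minimizer on this interval. By the delta method, $\sqrt n(\Delta_n-\Delta)$ converges in law to a centered normal distribution. We denote its variance by $\sigma^2$.

**Theorem 1.** *Assume R and $(\Delta,\sigma)\ne(0,0)$. For every sequence $a_n\to\infty$,*
$$P\big(a_n/\sqrt n\le\hat\beta<\infty\big)\to0 .$$

**Theorem 2.** *Assume R.*

1. *The variable $1/(m\hat\beta)$ approaches the set of minimizers of $D$ in $[0,\infty]$, in probability. If $\kappa=1$, then $G_n(\hat\beta)\to\min D$ in probability.*
2. *If $\min D<0$, then $\hat\beta=O_p(1/n)$. This holds whenever $\Delta>0$.*
3. *If $\Delta<0$ and $D(t)>0$ for $0<t\le\infty$, then $P(\hat\beta=\infty)\to1$.*

The realizable case lies on the boundary $\Delta=0$. To describe it, write $S=S_X(w_0)$ and put
$$\psi=\tfrac12\mathrm{tr}\big(J^{-1}Q_X(w_0)\big),\qquad \psi_\perp=\psi-E_X[\psi S]\cdot J^{-1}S,$$
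$$v=J^{-1}\nabla\log\frac{\varphi}{\sqrt{\det\nabla^2L}}\Big|_{w_0},\qquad \tilde v=v+J^{-1}E_X[\psi S],\qquad \rho^2=\sigma^2+|\tilde v|_J^2 .$$

**Theorem 3.** *Assume R and $q=p(\cdot|w_0)$. Assume that $\int\partial^\alpha p(x|w_0)dx=0$ for $1\le|\alpha|\le4$. Then $\Delta=0$ and $\sigma^2=E_X\psi_\perp^2$.*

*Suppose also that $\sigma>0$ and that $p_t\ne q$ for $0<t\le\infty$. Let $Y\sim N(0,J^{-1})$ and $Z\sim N(0,1)$ be independent, and put $T=\kappa\sigma Z_+/\rho^2$. Let $\bar w$ be the posterior mean at $\hat\beta$. Then*
$$P(\hat\beta=\infty)\to\tfrac12,$$
*and, jointly in law,*
$$\frac1{\sqrt n\,\hat\beta}\to T,\qquad n\{C_n(1)-C_n(\hat\beta)\}\to\frac{\sigma^2Z_+^2}{2\rho^2},\tag{1}$$
$$\sqrt n(\bar w-w_0)\to Y+Tv,\qquad nG_n(\hat\beta)\to\tfrac12|Y+T\tilde v|_J^2+\tfrac12\sigma^2T^2 .\tag{2}$$
*The credible ellipsoid formed from the posterior mean and covariance at $\hat\beta$ covers $w_0$ with probability tending to $1/2$, for every nominal level in $(0,1)$. When $\hat\beta=\infty$, this ellipsoid is the point $\hat w$.*

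**Remark.** The last limit in (2) has mean
$$\frac d2+\frac{\kappa^2\sigma^2}{4\rho^2}\le\frac d2+\frac14 .$$
Every fixed temperature gives $d/2$, so selecting the temperature costs at most half of one parameter. The posterior mean is not asymptotically normal unless $v=0$. The scale $n^{-1/2}$ is the one identified in [8] as critical for this normality.

### 3.2 Singular case

Put $r_w(x)=p(x|w)/q(x)-1$ and $c(t)=\|p_t/q-1\|$.

**Assumption S.**

- (S1) $W$ is a product of intervals, $q=p(\cdot|w_0)$, and the model is not constant in $w$.
- (S2) The function $r_w(x)$ extends holomorphically in $w$ to a complex neighborhood $W^*$ of $W$ that does not depend on $x$. The envelope $R(x)=1+\sup_{W^*}|r_w(x)|+\sup_Wq(x)/p(x|w)$ has finite moments of all orders.
- (S3) $c(t)>0$ for $0<t\le\infty$, and $c(t)\ge t^N$ for some $N$ and all small $t$.

Neither identifiability nor a nonsingular Fisher information is assumed. Lemma 3 provides the following objects.

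- The empirical process $\xi_n(y)=\sqrt nP_ny$ converges to a Gaussian process $\xi$.
- As $t\to0$, the law $\mu_t$ of $\theta=r_w/\sqrt t$ under $\pi_t$ converges to a law $\mu_0$.
- The direction $(p_t/q-1)/c(t)$ converges to a unit vector $e$.
- The ratio $c(t)/\sqrt t$ converges to some $c_0\ge0$. Moreover $c(t)\sim c_1t^a(\log\frac1t)^j$, with $c_1>0$, rational $a\ge1/2$ and integer $j$.

Let $\langle\cdot\rangle^\beta$ be the mean under the probability measure proportional to $\exp(\sqrt\beta\,\xi(\theta))\mu_0(d\theta)$. Define
$$U(\beta)=\frac{\langle\theta\rangle^\beta-\langle\theta\rangle^0}{\sqrt\beta},\qquad V(\beta)=\big\langle\|\theta-\langle\theta\rangle^\beta\|^2\big\rangle^\beta,$$
where $U(0)$ is the limit as $\beta\to0$. For $0<B<\infty$, put
$$\Phi(\beta,s)=\tfrac12\|se+U(\beta)\|^2-\xi\big(se+U(\beta)\big)+V(\beta),$$
$$\mathcal C=\{(\beta,s)\in[0,B]\times[0,\infty):\ s\sqrt\beta=c_0\}.$$
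If $c_0=0$, the set $\mathcal C$ consists of two legs along the coordinate axes.

**Theorem 4.** *Assume S. Let $\hat\beta$ minimize leave-one-out cross validation or WAIC on $[0,B]$, and put $\hat s=\sqrt n\,c(1/(n\hat\beta))$. Then $(\xi_n,\hat\beta,\hat s,nG_n(\hat\beta))$ is tight. Every subsequential limit in law has the form*
$$\big(\xi,\ \beta^*,\ s^*,\ \tfrac12\|s^*e+U(\beta^*)\|^2\big),$$
*where $(\beta^*,s^*)$ minimizes $\Phi$ on $\mathcal C$ almost surely. Moreover:*

1. *If $c_0>0$, then $1/\hat\beta=O_p(1)$.*
2. *If $c_0=0$, then $P(s^*>0)\le1/2$. This probability is positive if $e$ is outside the closed linear span in $L^2(q)$ of the support of $\mu_0$.*
3. *For each $\varepsilon>0$, on the event $\hat s\ge\varepsilon$, the variable $\hat\beta$ has exact order $n^{1/(2a)-1}(\log n)^{j/a}$ in probability.*

## 4 Preparation of Proof

We use the following estimate several times. Let $F_1,F_2,\dots$ be i.i.d. smooth random functions on a compact convex set, whose $C^r$ norms are all square integrable. Then
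$$E\Big\|\frac1N\sum_{i\le N}(F_i-EF_i)\Big\|_r^2\le\frac{C_r}{N}.\tag{3}$$
This follows from orthogonality of the summands in a Sobolev Hilbert space that embeds in $C^r$.

### 4.1 Expansion at zero temperature

Assume R. Choose a small ball $\mathcal N$ around $L$ in $C^8(W)$. Each $H\in\mathcal N$ has a unique minimizer $w_H$ near $w_0$, and $H(w)-H(w_H)\ge c|w-w_H|^2$ on $W$. Put
$$\Sigma_H=\nabla^2H(w_H)^{-1},\qquad v_H=\Sigma_H\nabla\log\frac{\varphi}{\sqrt{\det\nabla^2H}}\Big|_{w_H},\qquad\eta(H)=(w_H,v_H,\Sigma_H).$$
By the implicit function theorem, we may take $\mathcal N$ so small that $\eta$ has bounded first and second derivatives on it.

The first lemma is a form of the Laplace expansion [10] whose error is polynomial in $g$.

**Lemma 1.** *There are differential operators $\mathcal D_1=v_H\cdot\nabla+\frac12\mathrm{tr}(\Sigma_H\nabla^2)$ and $\mathcal D_2$, of order at most four and without constant term, whose coefficients are bounded and Lipschitz in $H\in\mathcal N$, such that the following holds. For $H\in\mathcal N$ and $0\le t\le1$,*
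$$|\langle F\rangle_{t,H}-F(w_H)-t\mathcal D_1F(w_H)|\le Ct^2\|F\|_4,\tag{4}$$
$$\big|\Gamma(t,H,g)-g(w_H)+tA_1-t^2(\tfrac12A_1^2-A_2)\big|\le Ct^3(1+\|g\|_6)^7,\tag{5}$$
*where $A_i=A_i(H,g)=(e^g\mathcal D_ie^{-g})(w_H)$.*

For $\eta=(w,v,\Sigma)$, put
$$h(x;\eta)=v\cdot S_x(w)+\tfrac12\mathrm{tr}(\Sigma Q_x(w)).$$
Then $A_1(H,f_x)=h(x;\eta(H))$. Let $b=E_X[(\frac12A_1^2-A_2)(L,f_X)]$. Since $E_XS_X(w_0)=0$ and $E_XQ_X(w_0)=I-J$, eq. (5) gives
$$D(t)=-\Delta t+bt^2+O(t^3).\tag{6}$$

Write $C_n[t]=C_n(1/(mt))$ and $G_n[t]=G_n(1/(nt))$.

**Lemma 2.** *Under Assumption R, uniformly in $0\le t\le1$,*
$$C_n[t]-C_n[0]=-\Delta_nt+bt^2+O_p(1)\Big(\frac tn+\frac{t^2}{\sqrt n}+t^3\Big).\tag{7}$$
*Moreover, $C_n[\cdot]$ and $G_n[\cdot]$ converge to $D$ uniformly on $[0,\infty]$ in probability. Under Assumption S, for leave-one-out and WAIC, this convergence holds on $[\delta,\infty]$ for each $\delta>0$.*

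### 4.2 Expansion near a singularity

**Lemma 3.** *Assume (S1) and (S2). There is a separable Hilbert space $\mathcal H\subset L^2(q)$ of functions with mean zero that has the following properties.*

*(a) We have $|y(x)|\le CR(x)\|y\|_{\mathcal H}$. The process $\xi_n$ converges in law in $\mathcal H^*$ to a centered Gaussian $\xi$ with $E\xi(y)^2=\|y\|^2$. Uniformly on the unit ball of $\mathcal H$, $P_ny^2=\|y\|^2+O_p(n^{-1/2})$.*

*(b) The quantities $L(w)$, $\|r_w\|^2$ and $\|r_w\|_{\mathcal H}^2$ are within constant factors of each other, and $L(w)=\frac12\|r_w\|^2+O(\|r_w\|^3)$. Uniformly in $w$,*
$$L_n(w)=L(w)-n^{-1/2}\xi_n(r_w)+L(w)\,O_p(n^{-1/2}).\tag{8}$$

*(c) We have $\sup_{0<t\le1}\int e^{L/2t}d\pi_t<\infty$, and $\mu_t\to\mu_0$ weakly in $\mathcal H$.*

*(d) If (S3) also holds, then $(p_t/q-1)/c(t)\to e$ in $\mathcal H$, and $c(t)$ has the asymptotic forms stated in Section 3.2.*

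Let $U_n,V_n,\Phi_n$ denote $U,V,\Phi$ with $\xi_n$ in place of $\xi$.

**Lemma 4.** *Assume S and let $t_n\to0$. Put $t=1/(n\beta)$ and $s=\sqrt n\,c(t)$. For leave-one-out and WAIC, uniformly over $\beta\le B$ with $t\le t_n$,*
$$nC_n(\beta)=\Phi_n(\beta,s)+o_p(1)(1+s^2),$$
$$nG_n(\beta)=\tfrac12\|se+U_n(\beta)\|^2+o_p(1)(1+s^2).$$

## 5 Proofs

In Sections 5.1–5.3 we put $\hat t=1/(m\hat\beta)$, which minimizes $C_n[\cdot]$.

### 5.1 Proof of Theorem 1

The condition $(\Delta,\sigma)\neq(0,0)$ gives $1/\Delta_n=O_p(\sqrt n)$. By (7), uniformly in $0<t\le4/(a_n\sqrt n)$,
$$C_n[t]-C_n[0]=-\Delta_nt\,(1+o_p(1)).$$
With probability tending to one, $\Delta_n\ne0$ and the $o_p(1)$ term is smaller than $1/4$ in absolute value. On this event, take $0<t\le2/(a_n\sqrt n)$.

If $\Delta_n<0$, then $C_n[t]>C_n[0]$. If $\Delta_n>0$, then
$$C_n[2t]-C_n[0]<-\tfrac32\Delta_nt<-\tfrac54\Delta_nt<C_n[t]-C_n[0].$$
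In both cases $t$ is not a minimizer. Since $m\ge n/2$, the event in the theorem implies $0<\hat t\le2/(a_n\sqrt n)$. Its probability therefore tends to zero. ∎

### 5.2 Proof of Theorem 2

The function $D$ is continuous on the compact space $[0,\infty]$. Part 1 follows from the uniform convergence in Lemma 2.

If $\min D<0$, the closed set of minimizers does not contain $0$. Hence $1/\hat t=O_p(1)$. By (6), $\Delta>0$ implies $\min D<0$. This proves part 2.

In part 3 we have $\hat t=o_p(1)$ by part 1. Then (7) gives
$$0\ge C_n[\hat t]-C_n[0]=\hat t\,(|\Delta|+o_p(1)).$$
Therefore $P(\hat t=0)\to1$. ∎

### 5.3 Proof of Theorem 3

Firstly, we identify the coefficients in (7). The assumed integral identities give $E_XQ_X(w_0)=0$, so $I=J$ and $\Delta=0$. They also give, at $w_0$,
$$\partial_iE_XS_X=-E_X[S\,S_i],\qquad\partial_iE_XQ_X=-E_X[Q_XS_i].\tag{9}$$
We have $\hat w-w_0=J^{-1}P_nS+O_p(1/n)$ and $\Delta_n=\frac12\mathrm{tr}(J_n^{-1}P_nQ_X(\hat w))$. Expanding at $w_0$ with (9) yields
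$$\Delta_n=P_n\psi_\perp+O_p(1/n).$$
Since $\psi_\perp$ is centered and orthogonal to $S$, we obtain $\sigma^2=E_X\psi_\perp^2$ and
$$\big(\sqrt n(\hat w-w_0),\sqrt n\Delta_n\big)\to(Y,\sigma Z).\tag{10}$$

Next, $A_1(L,f_X)=v\cdot S+\psi=\tilde v\cdot S+\psi_\perp$ has second moment $\rho^2$. The variable $A_2(L,f_X)=\mathcal D_2p(X|w_0)/q(X)$ has mean zero, because $\mathcal D_2$ has no constant term. Thus $b=\rho^2/2$.

Secondly, we locate $\hat t$. Since $D(t)>0$ for $t>0$, Theorem 2 gives $\hat t=o_p(1)$. By (7) and $C_n[\hat t]\le C_n[0]$, either $\hat t=0$ or
$$\hat t\,(\rho^2/2+o_p(1))\le\Delta_n+O_p(1/n).\tag{11}$$
Hence $\hat t=O_p(n^{-1/2})$. Uniformly for $\tau\ge0$ in a bounded set,
$$n\{C_n[\tau/\sqrt n]-C_n[0]\}=-\tau\sqrt n\Delta_n+\rho^2\tau^2/2+o_p(1).$$
The quadratic is strongly convex, so
$$\sqrt n\,\hat t=(\sqrt n\Delta_n)_+/\rho^2+o_p(1).\tag{12}$$
Together with $n\{C_n[1/m]-C_n[0]\}=o_p(1)$, this proves (1).

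Fix $\varepsilon>0$. Outside an event of vanishing probability, $\sqrt n\Delta_n<-\varepsilon$ implies $\hat t=0$ by (11), and $\sqrt n\Delta_n>\varepsilon$ implies $\hat t>0$ by (12). Using (10) and letting $\varepsilon\to0$, we get $P(\hat t=0)\to1/2$.

Thirdly, put $t'=1/(n\hat\beta)$, so that $\sqrt n\,t'\to T$. By (4), $\bar w=\hat w+t'v+o_p(n^{-1/2})$, which is the first limit in (2).

The function $\eta\mapsto E_Xh(X;\eta)$ vanishes whenever the first component of $\eta$ is $w_0$. By (9), its gradient in that component at $\eta(L)$ is $-J\tilde v$. Therefore
$$E_Xh(X;\eta(L_n))=-\tilde v\cdot J(\hat w-w_0)+O_p(1/n).$$
Substitution in (5) gives
$$G_n[t']=\tfrac12|\hat w-w_0|_J^2+t'\,\tilde v\cdot J(\hat w-w_0)+\tfrac12\rho^2t'^2+o_p(1/n).$$
This is the second limit in (2).

Lastly, by (4) the posterior covariance is $t'(J^{-1}+o_p(1))$. On the event $\sqrt n\Delta_n>\varepsilon$, the axes of the ellipsoid have order $n^{-1/4}$, while $\bar w-w_0=O_p(n^{-1/2})$. So $w_0$ is covered, except with vanishing probability. When $\hat t=0$, the ellipsoid is $\{\hat w\}$, and $P(\hat w=w_0)\to0$ by (10). Letting $\varepsilon\to0$ gives the coverage $1/2$. ∎

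### 5.4 Proof of Theorem 4

Here we put $\hat t=1/(n\hat\beta)$. Lemma 4 gives $C_n(B)=O_p(1/n)$. By (S3), $\inf_{t\ge\delta}D(t)>0$ for each $\delta>0$. Hence Lemma 2 implies $\hat t=o_p(1)$, and Lemma 4 applies at $\hat\beta$ for a suitable sequence $t_n$.

Uniformly in $\beta\le B$, we have $\Phi_n(\beta,s)\ge s^2/4-O_p(1)$. Thus $C_n(\hat\beta)\le C_n(B)$ implies $\hat s=O_p(1)$. This proves tightness. Since $\hat s\hat\beta^{1/2}=c(\hat t)/\hat t^{1/2}\to c_0$, every limit $(\beta^*,s^*)$ lies in $\mathcal C$.

Conversely, each point $(\beta,s)\ne(0,0)$ of $\mathcal C$ is a limit of deterministic points $(\beta_n,\sqrt n\,c(1/(n\beta_n)))$ with $n\beta_n\to\infty$.

- If $\beta>0$, take $\beta_n=\beta$.
- If $\beta=0$, then $c_0=0$. By continuity of $c$, choose $t_n'\to0$ with $\sqrt n\,c(t_n')=s$. Then $\beta_n=1/(nt'_n)=c(t'_n)^2/(s^2t'_n)\to0$.

The function $\Phi$ is jointly continuous in $(\beta,s,\xi)$. Passing to the limit in $C_n(\hat\beta)\le C_n(\beta_n)$ gives $\Phi(\beta^*,s^*)\le\Phi(\beta,s)$ almost surely. Applying this to a countable dense subset of $\mathcal C$ proves minimality. The limit of $nG_n(\hat\beta)$ follows from Lemma 4.

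Part 1 follows from $\hat s\hat\beta^{1/2}\to c_0$ and $\hat s=O_p(1)$.

For part 2, observe that
$$\Phi(0,s)=\Phi(0,0)+s^2/2-s\zeta,\qquad\zeta=\xi(e)-E_X[e\,U(0)].$$
The vector $U(0)$ is linear in $\xi$, so $\zeta$ is centered Gaussian. If $s^*>0$, then $\beta^*=0$ and $s^*=\zeta$. Hence $P(s^*>0)\le1/2$.

The values $\Phi(\beta,0)$ and $U(0)$ depend only on the restriction of $\xi$ to the span of the support of $\mu_0$. If $e$ is outside the closure of this span, then $\zeta$ has positive conditional variance given that restriction. With positive probability,
$$\zeta_+^2/2>\Phi(0,0)-\min_{\beta\le B}\Phi(\beta,0),$$
and on this event $(0,\zeta)$ is the only minimizer.

Part 3 follows by inverting $c(\hat t)=\hat s/\sqrt n$ with $c(t)\sim c_1t^a(\log\frac1t)^j$. ∎

## 6 Discussion

We discuss the meaning of the selection, its use in practice, and the range of the theorems.

Firstly, eq. (7) shows that comparing two fixed temperatures amounts to reading the sign of $\Delta_n$. This is a trace form of White's information matrix statistic [16], which Chesher [3] interpreted as a score for heterogeneity of the parameter. Heating adds such heterogeneity: it moves the predictive density along $\tilde v\cdot S+\psi_\perp$, whose two components correspond to the parallel and orthogonal shifts of Komaki [6]. Since $t\ge0$, the limit has the one-sided form known from Chernoff [2]. In particular, a preference for a cold posterior is not by itself evidence against a model. A correct model produces it half of the time.

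Secondly, the theorems give a simple safeguard for leave-one-out and WAIC. Use $\hat\beta$ if $n\{C_n(1)-C_n(\hat\beta)\}>\log n$, and use $\beta=1$ otherwise. Under Theorem 3, or Theorem 4 with $B\ge1$, the left side is $O_p(1)$. The rule then returns the ordinary posterior with probability tending to one. Under Assumption R, its generalization loss still tends to $\min D$ by Lemma 2.

Lastly, the dimension is fixed and the parameter set is compact throughout. Theorem 1 excludes the case $\Delta=\sigma=0$, which occurs for saturated models such as the Bernoulli model. Theorem 4 concerns realizable problems and bounded $\beta$. It gives convergence along the whole sequence when $\Phi$ has an almost surely unique minimizer, and we do not claim uniqueness in general.

**Example 1 (linear regression).** Let the input $z$ be bounded with $J=E[zz^T]$ nonsingular, and let the model for the output be $N(w\cdot z,1)$. Suppose the true regression function is linear with an interior parameter, and the noise is independent Gaussian with variance $\omega^2$. Then $\Delta=d(\omega^2-1)/2$, so $\omega>1$ gives $\hat\beta=O_p(1/n)$. If $\omega=1$, Theorem 3 applies with
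$$\sigma^2=\tfrac12E(z\cdot J^{-1}z)^2,\qquad v=\tilde v=J^{-1}\nabla\log\varphi(w_0).$$

**Example 2 (no vanishing phase).** Let the model be $N(w^2,1)$ with $|w|\le1$, and let $q=N(0,1)$. Then $c(t)\ge\int xp_t(x)dx=\int w^2d\pi_t$. The right side is positive and has order $\sqrt t$ as $t\to0$. Hence $c_0>0$, and $\hat\beta$ stays away from zero in probability.

**Example 3 (normal mixture).** Let $q=N(0,1)$ and
$$p(\cdot|w)=(1-w_1)N(0,1)+w_1N(w_2,1),$$
with the uniform prior on $[0,1]\times[-1,1]$. Then
$$r_w=w_1(e^{w_2x-w_2^2/2}-1),\qquad\|r_w\|^2=w_1^2(e^{w_2^2}-1).$$
Conditions (S1) and (S2) hold. By Lemma 3(b), integration first in $w_1$ gives
$$\int e^{-L/t}dw\sim\sqrt{\pi t/2}\,\log(1/t).$$
The region $|w_2|>\varepsilon$ contributes only $O(\sqrt t)$. Thus the direction of $\theta$ tends to $\pm x$, with equal weights by symmetry. The same formula gives $\int e^{-\lambda L/t}d\pi_t\to(1+\lambda)^{-1/2}$ for $\lambda\ge0$. Therefore $\mu_0$ is the standard normal law on the line spanned by the function $x$.

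Symmetrizing in $w_2$ and using dominated convergence, we get
$$\frac1t\int r_we^{-L/t}dw\to e_*(x):=\int_{-1}^1\frac{e^{-u^2/2}\cosh(ux)-1}{e^{u^2}-1}\,du\quad\text{in }L^2(q).$$
This function is even. It is nonzero because its inner product with $x^2-1$ is positive. Hence
$$c(t)\sim c_1\sqrt t/\log(1/t),\qquad c_1=\sqrt{2/\pi}\,\|e_*\|.$$
Also $p_t\ne q$ for all $t>0$, because $p_t$ has second moment larger than one. So (S3) holds.

The variables $Z_1=\xi(x)$ and $Z_2=\xi(e)$ are independent standard normals. We have $U(\beta)=Z_1x$ and $V(\beta)=1$, so
$$\Phi(\beta,s)=1-Z_1^2/2+s^2/2-sZ_2 .$$
Every minimizer has $s^*=(Z_2)_+$. Tightness of $\hat s$ gives $\log(n\hat\beta)/\log n\to1$. Theorem 4 then yields
$$\frac{c_1}{\hat\beta^{1/2}\log n}\to(Z_2)_+,\qquad nG_n(\hat\beta)\to\frac{Z_1^2+(Z_2)_+^2}2 .$$
Selection raises the mean of the limiting loss from $1/2$ to $3/4$.

## 7 Conclusion

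In nondegenerate regular models, cross validation and WAIC select either maximum likelihood or an inverse temperature of order at most $n^{-1/2}$. For a correct model the two outcomes are asymptotically equally likely, and the selection costs at most half of one parameter. In correct singular models with bounded inverse temperature, the selection preserves the rate $1/n$. The existence and scale of the hot phase depend on how fast the population predictive density leaves the true one.

## 8 Appendix

### 8.1 Proof of Lemma 1

Let $\chi\ge0$ be a smooth cutoff equal to one near $0$. Take its support in a ball so small that its translate by $w_H$ lies inside $W$ for all $H\in\mathcal N$. For $|\epsilon|\le1$, put
$$\mathcal I_F(\epsilon)=\int\chi(\epsilon z)(F\varphi)(w_H+\epsilon z)\exp\Big(-\int_0^1(1-y)\,z\cdot\nabla^2H(w_H+y\epsilon z)z\,dy\Big)dz .$$
For $\epsilon=\sqrt t$,
$$\int F\varphi\,e^{-(H-H(w_H))/t}dw=\epsilon^d\mathcal I_F(\epsilon)+O(\|F\|_0e^{-c/t}).$$

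On the support of the cutoff, the integral in the exponent is at least $c|z|^2$. Its $i$-th derivative in $\epsilon$ is $O(|z|^{i+2})$ for $i\le6$. Hence $|\mathcal I_F^{(i)}|\le C\|F\|_i$ for $i\le6$. Also $\mathcal I_1\ge c$, and the substitution $z\to-z$ shows that $\mathcal I_F$ is even.

The coefficient of $\epsilon^{2i}$ in $\mathcal I_F/\mathcal I_1$, for $i=1,2$, is $\mathcal D_iF(w_H)$ for an operator of order $2i$. Its coefficients are smooth functions of the derivatives of $H$ and $\varphi$ at $w_H$ of order at most six. They are therefore bounded and Lipschitz on $\mathcal N$. Taking $F=1$ shows that there is no constant term. The Gaussian moments of orders two and four give the stated $\mathcal D_1$. Taylor's formula now proves (4).

For (5), put $M=1+\|g\|_6$ and $F=e^{g(w_H)-g}$. Note that $|A_i|\le CM^{2i}$. Fix a small constant $\delta_0>0$.

Suppose $tM^2\le\delta_0$. For $|\epsilon|\le\sqrt t$ and $|\alpha|\le6$,
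$$|\partial^\alpha F(w_H+\epsilon z)|\le CM^{|\alpha|}e^{|z|}.$$
Hence $|\mathcal I_F^{(i)}(\epsilon)|\le CM^i$. Also $\|F\|_0\le e^{2/\sqrt t}$, so the cutoff error is negligible. Thus
$$\langle F\rangle_{t,H}=1+tA_1+t^2A_2+O(t^3M^6),$$
and taking the logarithm gives (5).

If $tM^2>\delta_0$, the left side of (5) is at most $2M+CtM^2+Ct^2M^4\le C't^3M^7$. ∎

### 8.2 Proof of Lemma 2

Consider cross validation first. Let $P_{F_j}$ be the average over the $j$-th fold, and put $\delta_j=\|L_n^{(j)}-L_n\|_8$. We have
$$L_n^{(j)}-L_n=\frac{L_n-P_{F_j}f_X}{k-1}.$$
By (3), $E\delta_j^2\le C/(nk)$. Hence $\sum_j\delta_j^2=O_p(1/n)$ and $\max_j\|L_n^{(j)}-L\|_8=O_p(n^{-1/2})$. In particular, all training losses lie in $\mathcal N$ with probability tending to one.

Apply (5) to each term of $C_n[t]$. The averaged remainder is $O_p(1)t^3$. The coefficient $\frac12A_1^2-A_2$ is Lipschitz in $H$, with a constant polynomial in $\|g\|_6$. Its average is therefore $b+O_p(n^{-1/2})$.

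It remains to treat the coefficient of $-t$, which is $k^{-1}\sum_jP_{F_j}h(X;\eta_j)$ with $\eta_j=\eta(L_n^{(j)})$. Put $\hat\eta=\eta(L_n)$. Since $P_nS_X(\hat w)=0$,
$$P_nh(X;\hat\eta)=\tfrac12\mathrm{tr}\big(J_n^{-1}(I_n-J_n)\big)=\Delta_n .$$
Let $B_j=P_{F_j}\partial_\eta h(X;\hat\eta)$ and $\bar B=E_X\partial_\eta h(X;\hat\eta)$. By Taylor's formula, the coefficient differs from $\Delta_n$ by
$$\frac1k\sum_j(B_j-\bar B)(\eta_j-\hat\eta)+\bar B\,\frac1k\sum_j(\eta_j-\hat\eta)+O_p(1)\max_j\delta_j^2 .$$

Estimate (3), applied in the variable $\eta$, gives $k^{-1}\sum_j|B_j-\bar B|^2=O_p(k/n)$. By the Cauchy–Schwarz inequality, the first term is $O_p(\sqrt{k/n}\,/\sqrt{nk})=O_p(1/n)$. Since $k^{-1}\sum_jL_n^{(j)}=L_n$, the linear part of $\eta_j-\hat\eta$ averages to zero. So the second term is $O_p(1/n)$, and so is the third. This proves (7) for cross validation.

For WAIC, apply (5) with $H=L_n$. Applying (4) to $g$ and to $(g-g(w_H))^2$ gives
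$$\mathrm{Var}(g)=t\,\nabla g(w_H)\cdot\Sigma_H\nabla g(w_H)+O(t^2\|g\|_4^2).$$
The penalty is thus $\mathrm{tr}(I_nJ_n^{-1})/n+O_p(1)\,t/n$ uniformly, which proves (7).

We turn to uniform convergence. For $t\ge\delta$,
$$|\Gamma(t,H,g)-\Gamma(t,L,g)|\le2\|H-L\|_0/\delta,$$
and the WAIC penalty is at most $P_n\|f_X\|_0^2/(n\delta)$. The function $\Gamma(t,L,f_x)$ is continuous on $[\delta,\infty]$ and bounded by $\|f_x\|_0$. The uniform law of large numbers gives the convergence on $[\delta,\infty]$. Under Assumption S the same argument applies, because $\|f_x\|_0\le\log R(x)$.

For $t\le\delta\le1$ under Assumption R, eqs. (5)–(7) give
$$|C_n[t]-C_n[0]|+|G_n[t]-G_n[0]|+|D(t)|\le\delta\,O_p(1),$$
where the $O_p(1)$ term does not depend on $\delta$. Both $C_n[0]$ and $G_n[0]$ tend to zero, because $|f_x(w_H)|\le C\|f_x\|_1|w_H-w_0|$. Letting $\delta\to0$ completes the proof. ∎

### 8.3 Proof of Lemma 3

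We use two published results.

*Resolution of singularities* ([5]; [11, Chapters 2 and 6]). Let $A\not\equiv0$ be nonnegative and analytic near the box $W$. There is a proper analytic map $g$ from a manifold onto a neighborhood of $W$, one-to-one outside null sets, with the following local form. In suitable coordinates $u$, the function $A\circ g$ is $u^{2\gamma}$ times a positive analytic function. The Jacobian is a monomial times a nonvanishing function. Up to a null set, $g^{-1}(W)$ is a union of closed orthants. The images of finitely many compact pieces of these orthants cover $W$.

*Laplace integrals* ([1, Chapter 7]; [11, Chapter 4]). Let $F$ be smooth with compact support. As $t\to0$, the integral $\int_{u\ge0}F(u)u^he^{-u^{2\gamma}/t}du$ has an asymptotic expansion in terms $t^a(\log t)^j$. The exponents $a$ lie in finitely many increasing arithmetic progressions of rationals, and $0\le j<d$. Each coefficient and remainder is bounded in terms of finitely many derivatives of $F$. By taking inner products, the result extends to $F$ with values in a Hilbert space.

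**(a)** Cover $W$ by finitely many polydiscs of radius $\epsilon$ centered in $W$, such that the concentric polydiscs of radius $4\epsilon$ lie in $W^*$. Multiply the Taylor coefficient of order $\alpha$ of $r_w(x)$ at each center by $(2\epsilon)^{|\alpha|}$. List the resulting functions as $y_1,y_2,\dots$. They have mean zero, and Cauchy's estimates give $\sum_ly_l(x)^2\le CR(x)^2$.

Let $\mathcal H$ be the image of $\ell^2$ under $(\lambda_l)\mapsto\sum_l\lambda_ly_l\in L^2(q)$, with the quotient norm. The pointwise bound holds outside one null set, and $w\mapsto r_w$ is analytic into $\mathcal H$.

Evaluation at $X$ is a centered random element of $\mathcal H^*$ with norm at most $CR(X)$. The central limit theorem in Hilbert space gives $\xi_n\to\xi$. The tensor square of this element is square integrable in the Hilbert–Schmidt norm, which gives the estimate for $P_ny^2$.

**(b)** Resolve $A(w)=\|r_w\|^2$. The Taylor coefficients of $r_{g(u)}$ of order less than $\gamma_i$ in $u_i$ vanish in $L^2(q)$, and hence in $\mathcal H$. Thus $r_{g(u)}=u^\gamma a_u$, where $a_u$ is analytic into $\mathcal H$ and never zero. Therefore
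$$f_x(g(u))=-r_{g(u)}(x)+u^{2\gamma}\Psi_x(u),\qquad\Psi_x(u)=a_u(x)^2\int_0^1\frac{(1-z)\,dz}{(1+z\,r_{g(u)}(x))^2}.$$
Since $1+zr_w\ge1/R$, each derivative of $\Psi_x$ is bounded by a constant times a power of $R(x)$. So $L\circ g=u^{2\gamma}E_X\Psi_X$, with a smooth positive last factor. This proves that the three quantities are comparable.

Eq. (8) follows from (3) applied to $\Psi$. For $y\in\mathcal H$ with $1+y\ge1/R$, we have
$$|-\log(1+y)+y-y^2/2|\le CR^6\|y\|_{\mathcal H}^3.\tag{13}$$
Taking $y=r_w$ gives $L=\frac12\|r_w\|^2+O(\|r_w\|^3)$.

**(c)** Near a zero of $u^\gamma$, a smooth change of one coordinate absorbs the factor $E_X\Psi_X$. By a partition of unity, $\int Fe^{-L/t}\varphi\,dw$ has an expansion of the above type for every smooth $F$.

The expansion of $\mathcal Z(t)=\int e^{-L/t}\varphi\,dw$ is nonzero, because $L(w)\le C|w-w_0|^2$. Hence $\int e^{L/2t}d\pi_t=\mathcal Z(2t)/\mathcal Z(t)$ is bounded.

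By (b), $\|\theta\|_{\mathcal H}$ has uniformly sub-Gaussian tails under $\mu_t$. Moreover $\theta=(u^\gamma/\sqrt t)a_u$, with $a_u$ in a compact set not containing zero. So the family $\mu_t$ is tight in $\mathcal H$.

Each moment of a continuous linear functional of $\theta$ is bounded, and is a power of $t$ times a ratio of two such expansions. It therefore converges as $t\to0$. Sub-Gaussian laws are determined by their moments, so $\mu_t$ converges.

**(d)** We have $p_t/q-1=\mathcal Z(t)^{-1}\int r_we^{-L/t}\varphi\,dw$. By (S3), the expansion of the numerator has a nonzero term. Its leading term gives the direction $e$ and the form $c_1t^a(\log\frac1t)^j$. Finally, by (c),
$$c(t)/\sqrt t=\Big\|\int\theta\,d\mu_t\Big\|\to\Big\|\int\theta\,d\mu_0\Big\|=c_0,$$
which also shows $a\ge1/2$. ∎

### 8.4 Proof of Lemma 4

All estimates below are uniform over the stated range. By (8) and $n^{-1/2}=\sqrt{\beta t}$, the posterior is $\pi_t$ reweighted by $e^{\sqrt\beta\,\Xi}$, where
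$$\Xi(w)=\xi_n(\theta)+O_p(1)\sqrt t\;L(w)/t .$$
For $0\le z\le1$, let $\mathrm{Cov}_z$ be the covariance under $\pi_t$ reweighted by $e^{z\sqrt\beta\,\Xi}$.

With probability tending to one, $\sqrt\beta\,|\Xi|\le O_p(1)\sqrt{L/t}+L/(4t)$. By Lemma 3(c) and Jensen's inequality, the reciprocals of the normalizing constants are $O_p(1)$. Consequently all moments of $L/t$ and of $\|\theta\|_{\mathcal H}$ under these measures are $O_p(1)$.

Let $y$ be the posterior mean of $r_w$, so that the predictive density is $q(1+y)$. Differentiation in $z$ gives the exact formula
$$\sqrt n\,y=\sqrt n\,(p_t/q-1)+\int_0^1\mathrm{Cov}_z(\theta,\Xi)\,dz .$$
Replacing $\Xi$ by $\xi_n(\theta)$, in both the covariance and the weights, changes the integral by $O_p(1)\sqrt t$.

Replacing $\mu_t$ by $\mu_0$ then changes it by $o_p(1)$. Indeed, for $\xi_n$ in a bounded set, the integrands are uniformly Lipschitz on bounded sets and grow at most exponentially. The measures converge weakly and have uniformly sub-Gaussian tails.

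After these replacements, the integral equals $U_n(\beta)$. By Lemma 3(d),
$$\|\sqrt n\,y-se-U_n(\beta)\|_{\mathcal H}=o_p(1)(1+s).\tag{14}$$
In the same way, the posterior mean of $\|\theta-y/\sqrt t\|^2$ is $V_n(\beta)+o_p(1)$.

We also have $\|y\|_{\mathcal H}=O_p(1)\sqrt t=o_p(1)$ and $1+y\ge1/R$. Hence (13) and Lemma 3(a) give
$$nG_n(\beta)=\tfrac12\|\sqrt n\,y\|^2+o_p(1)\|\sqrt n\,y\|_{\mathcal H}^2,$$
$$-nP_n\log(1+y)=\tfrac12\|\sqrt n\,y\|^2-\xi_n(\sqrt n\,y)+o_p(1)\|\sqrt n\,y\|_{\mathcal H}^2 .$$

Next, $f_x/\sqrt t=-\theta(x)+O(\sqrt t\,R(x)^4\|\theta\|_{\mathcal H}^2)$. By Lemma 3(a),
$$n\beta P_n\mathrm{Var}(f_X)=P_n\mathrm{Var}(f_X/\sqrt t)=V_n(\beta)+o_p(1).$$
Together with (14), these formulas prove the lemma for $G_n$ and for WAIC.

For leave-one-out, put $\Lambda_i(z)=\log\langle e^{-zf_{X_i}}\rangle_{t,L_n}$. The $i$-th validation loss is $\Lambda_i(-\beta)-\Lambda_i(1-\beta)$, and the $i$-th training loss is $-\Lambda_i(1)$. Their difference is
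$$\int_0^\beta\!\!\int_0^1\Lambda_i''(z-z')\,dz\,dz',$$
whereas WAIC uses $\beta\Lambda_i''(0)$.

Since $1/R\le e^{-f}\le R$ and $|f|\le R|r|$, for $|z|\le B+1$ we have
$$|\Lambda_i'''(z)|\le CR(X_i)^C\,t^{3/2}\,\big\langle\|\theta\|_{\mathcal H}^3\big\rangle_{t,L_n},$$
with $C$ depending on $B$. Thus $n$ times the difference between the two criteria is $O_p(1)\,n\beta t^{3/2}=O_p(1)\sqrt t=o_p(1)$. ∎
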